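\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Dimensions Does the Implicit Bias of ReLU Regression Need?\\ Sharp Thresholds for Gradient Descent at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many networks fit the training set, the optimizer decides which one is returned. \citet{lai} identified this choice for gradient descent (GD) with the squared loss on ReLU models with one or two neurons, provided that the effective dimension $d_*$ of the $n$ random inputs is at least of order $n^2$. We prove that for independent examples $d_*\gtrsim n\log n$ suffices, at every width. For isotropic Gaussian inputs we locate the threshold exactly, at $d=2Vn\log n$, where $V\ge1$ is an explicit function of the step size and the class proportions. For a single neuron the description survives down to $d\asymp n$, with relative error $e^{-\Theta(d/n)}$. We also find the leading term of the distance to the minimum-$\ell_2$-norm solution. Finally, we characterize the limit from a small Gaussian initialization at width $m\gtrsim\log n$, when $d_*\gtrsim n^{3/2}\log^2(nm)$. The main tool is a leave-one-out bound on the total influence that the other examples exert on one example throughout training.
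\end{abstract}

\section{Introduction}

An overparameterized regression problem has many global minimizers, and the one that training selects is called the \emph{implicit bias} of the algorithm. For linear models, GD returns the interpolator nearest to its starting point. For ReLU models no comparable rule holds on all datasets, even with one neuron \citep{vardi}.

Random high-dimensional data are better behaved. \citet{lai} considered one or two neurons that start out active on every example. They showed that the first step switches each neuron off on the examples of the opposite sign, and that no activation changes afterwards. The limit is therefore an explicit projection of the first iterate. They also determined, up to constant factors, its distance to the minimum-$\ell_2$-norm solution. Their proof needs dimension of order $n^2$. For more than two neurons it needs an initialization that assigns each example to one neuron in advance. They left moderate dimensions, larger widths and more realistic initializations as open problems.

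\paragraph{Our contributions:} We make progress on all three problems. Theorem~\ref{thm:exact} proves the exact projection formula in dimension $n\log n$ and at every width. Theorem~\ref{thm:sharp} shows that this order is optimal and gives the sharp constant. Theorem~\ref{thm:gap} computes the leading term of the distance to the minimum-norm solution. Theorem~\ref{thm:linear} treats a single neuron in dimension $O(n)$, where the formula is no longer exact, and bounds its error from both sides. Theorem~\ref{thm:gauss} handles a data-independent Gaussian initialization, in a range of dimensions that still extends well below $n^2$.

\paragraph{Our techniques in brief:} Bounding the interaction between examples by the operator norm of the Gram matrix loses a factor $\sqrt n$ in each coordinate. This loss is the origin of the $n^2$ requirement. One would like to use independence instead, but the GD map is discontinuous, so deleting one example can change many activations. We therefore delete the example from an auxiliary \emph{linear} trajectory whose activations are frozen, and we bound the interaction summed over all times. If the bound holds for every example, GD coincides with the frozen trajectory. In Theorems~\ref{thm:linear} and~\ref{thm:gauss} some activations do deviate, and we use stability arguments to show that the deviations do not spread.

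\subsection{Related Work}

Table~\ref{tab} compares our results with those of \citet{lai}, whose model, projection formula and primal-dual viewpoint we adopt. For gradient flow on both layers, \citet{boursier} and \citet{town} describe the limit on exactly orthogonal data. \citet{dana} prove global convergence of that flow for $d\gtrsim n^2$ and $m\gtrsim\log n$, without identifying the limit. On orthogonal data, the role of the pairs that we call matched already appears in \citet{town} and, for classification, in \citet{kou}. Kernel-regime analyses such as \citet{du} require almost all activations to keep their initial values, whereas here a constant fraction can change in one step.

Several of our tools have precedents. \citet{holz} compare GD with a fixed-pattern trajectory, and \citet{ma} use leave-one-out trajectories in smooth nonconvex problems. Counting near-zero preactivations by Gaussian anti-concentration follows \citet{du}. The monotonicity of distances for a single neuron is used by \citet{vardi}. For \emph{linear} models, \citet{hsu} show by a leave-one-out argument that all examples are support vectors when $d\gtrsim n\log n$, and \citet{ardeshir} locate that transition at $2n\log n$. Our threshold concerns a whole trajectory, and it equals theirs at the largest step size that we allow.

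\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|}\hline
 & \citet{lai} & This work\\\hline
Exact limit, all-positive initialization & $m\le2$, $d\gtrsim n^2$ & every $m$, $d\gtrsim n\log n$ (sharp)\\\hline
Distance to the minimum-norm solution & up to constant factors & leading term\\\hline
Single neuron, $d\asymp n$ & open & relative error $e^{-\Theta(d/n)}$\\\hline
Gaussian initialization & open & $m\gtrsim\log n$, $d\gtrsim n^{3/2}\log^2(nm)$\\\hline
\end{tabular}
\caption{Comparison for independent examples with isotropic Gaussian features.}\label{tab}
\end{table}

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms. For a family of vectors $v=(v_k)_{k\le m}$ we set $\|v\|^2=\sum_k\|v_k\|^2$, and matrices act on each member. The subscripts $\pm$ restrict to the $n_\pm$ examples whose labels have that sign. Unless stated otherwise, the constants $C,c>0$ depend only on the parameter $\nu$ of Assumption~\ref{asm:step} and may change between occurrences.

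\section{Problem Setup}

The rows $x_1,\dots,x_n$ of $X\in\R^{n\times d}$ are i.i.d.\ with covariance $\Sigma$, whose spectrum is $\lambda$. In an eigenbasis of $\Sigma$, their coordinates are $\sqrt{\lambda_j}$ times independent, centered, unit-variance, $1$-subgaussian variables. Put
\[
L=\|\lambda\|_1,\qquad d_2=\frac{L^2}{\|\lambda\|_2^2},\qquad d_\infty=\frac{L}{\|\lambda\|_\infty},\qquad d_*=\min\Big\{d_2,\frac{d_\infty^2}{n}\Big\}.
\]
For isotropic features with $d\ge n$ we have $d_*=d$. Let $G=XX^\top/L$ and $E=G-I$. For a suitable absolute constant $C_G$ and $\delta=C_G\sqrt{n/d_*}$, the event
\[
\cG=\big\{\|E\|\le\delta,\ \ \|\Sigma^{1/2}X^\top\|\le\delta L/\sqrt n\big\}
\]
has probability at least $1-4e^{-n}$ (Appendix~\ref{app:conc}).

\begin{assumption}[Bounded Labels]\label{asm:labels}
We have $0<y_{\min}\le|y_i|\le y_{\max}$ for all $i$. We write $\kappa=y_{\max}/y_{\min}$.
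\end{assumption}

In this notation, the dimension assumption of \citet{lai} is exactly $d_*\ge C\kappa^2n^2$.

\paragraph{ReLU Models and Gradient Descent.} The model is $h_\Theta(x)=\sum_{k=1}^ms_k\sigma(w_k^\top x)$, with $\sigma(z)=\max\{z,0\}$ and $\Theta=(w_k)_k$. The signs $s_k$ are fixed, and $m_\pm$ of them equal $\pm1$. We run GD with step size $\eta$ on $\frac12\|y-h_\Theta(X)\|^2$, using $\sigma'(0)=0$. Let $\gamma=\eta L$, $\beta_k=Xw_k$, $r=y-h_\Theta(X)$ and $D(\beta)=\mathrm{diag}(\one_{\beta_i>0})$. Then
\begin{equation}\label{eq:gd}
a_k^{(t)}=s_kD(\beta_k^{(t)})r^{(t)},\qquad w_k^{(t+1)}=w_k^{(t)}+\eta X^\top a_k^{(t)},\qquad \beta_k^{(t+1)}=\beta_k^{(t)}+\gamma Ga_k^{(t)}.
\end{equation}
Let $\epsilon_k=\beta_k^{(0)}$. We call the pair $(k,i)$
\begin{itemize}
\item \emph{matched} if $\epsilon_{ki}>0$ and $s_ky_i>0$;
\item \emph{opposed} if $\epsilon_{ki}>0$ and $s_ky_i<0$;
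\item \emph{dormant} if $\epsilon_{ki}\le0$.
\end{itemize}
Let $A_{ki}\in\{0,1\}$ indicate the matched pairs, and put $A_k=\mathrm{diag}(A_{ki})_i$, $p_i=\sum_kA_{ki}$ and $S=\{i:p_i\ge1\}$. The initialization is \emph{all-positive} if no pair is dormant. In that case $p_i=m_{\mathrm{sign}(y_i)}$.

\begin{assumption}[Step Size and Small Initialization]\label{asm:step}
We have $\gamma m\le2$, and $0<\nu\le\gamma p_i\le1$ for all $i\in S$. For some $\tau\in(0,1/8]$, every pair satisfies $\epsilon_{ki}\le\tau\gamma y_{\min}$.
\end{assumption}

\begin{assumption}[Independent Examples]\label{asm:ind}
The triples $(x_i,y_i,(\epsilon_{ki})_k)$ are independent across $i$.
\end{assumption}

Each label may thus be an arbitrary noisy function of its own input. The initialization $w_k^{(0)}=X^\top(XX^\top)^{-1}\epsilon_k$ of \citet{lai}, with prescribed vectors $\epsilon_k$, is included. As in that paper, the step size is within a constant factor of the inverse curvature.

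\paragraph{The Frozen Trajectory.} Let $\bar\Theta^{(t)}$ agree with GD for $t\le1$, and afterwards follow GD on the quadratic $\frac12\|\bar r\|^2$, where $\bar r_i=\one_{i\in S}(y_i-\sum_ks_kA_{ki}x_i^\top w_k)$. Its update has the form~\eqref{eq:gd}, with $\bar a_k^{(t)}=s_kA_k\bar r^{(t)}$ for $t\ge1$. We set $\bar r^{(0)}=r^{(0)}$ and $\bar a^{(0)}=a^{(0)}$. The candidate limit is
\begin{equation}\label{eq:proj}
\bar\Theta=\arg\min\Big\{\|\Theta-\Theta^{(1)}\|:\ \sum_ks_kA_{ki}x_i^\top w_k=y_i\text{ for all }i\in S\Big\}.
\end{equation}
For the one- and two-neuron models of \citet{lai}, this is the formula in their Theorems~1 and~3.

\paragraph{Minimum-$\ell_2$-norm Solution.} We write $\Theta^\star$ for any global minimizer of the loss that has the least norm. Distances are measured against the natural scale $R=\|y\|/\sqrt{mL}$ of this solution.

\section{Implicit Bias of ReLU Models of Any Width Under Gradient Descent}

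\subsection{Exact Implicit Bias in Nearly Linear Dimension}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{asm:labels}--\ref{asm:ind} hold, and let every dormant pair satisfy $\epsilon_{ki}\le-\nu\gamma y_{\min}$. Suppose that $\ell\ge1$ and
\[
d_*\ge C\kappa^2n\ell .
\]
Then, with probability at least $1-4e^{-n}-4mne^{-\ell}$, the active pairs at every time $t\ge1$ are exactly the matched pairs, and $\Theta^{(t)}$ converges geometrically to $\bar\Theta$.

For an all-positive initialization, the limit is a global minimizer, and $m$ may be replaced by $2$ in the probability. If $\ell=n$, the conclusions hold on $\cG$ without Assumption~\ref{asm:ind}.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The case $\ell=n$ and $m\le2$ gives Theorems~1 and~3 of \citet{lai}. With an all-positive initialization and $\ell=2\log n$, the dimension requirement falls to $C\kappa^2n\log n$, and it does not depend on the width.

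\begin{remark}
Freezing below dimension $n^2$ needs some independence. Take one positive neuron, isotropic Gaussian inputs, $y_1=1$ and $y_j=-\mathrm{sign}(x_1^\top x_j)$ for $j>1$. Then $x_1^\top X^\top y=\|x_1\|^2-\sum_{j>1}|x_1^\top x_j|$ is negative with high probability when $d\le cn^2$. From a small enough initialization, the first step then switches off a matched pair.
\end{remark}

\subsection{The Sharp Threshold}

\begin{assumption}[Gaussian Ensemble]\label{asm:gauss}
Let $n\to\infty$, $d\ge n$ and $x_i\sim N(0,I_d)$. The labels are deterministic signs with $n_\pm/n\to\rho_\pm\in(0,1)$. The $\epsilon_{ki}$ are deterministic and lie in $(0,\tau\gamma]$, where $\tau\to0$. For each sign $s$ carried by a neuron, $\gamma m_s=\gamma_s\in(0,1]$ is fixed.
\end{assumption}

\begin{theorem}\label{thm:sharp}
Under Assumption~\ref{asm:gauss}, put $V=\max_{s:\,m_s\ge1}\big(\rho_{-s}+\rho_s/\gamma_s^2\big)$. Then
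\[
\Pr\big(\Theta^{(t)}\text{ converges to }\bar\Theta\big)\longrightarrow
\begin{cases}1&\text{if }\liminf d/(n\log n)>2V,\\ 0&\text{if }\limsup d/(n\log n)<2V.\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Smaller steps raise the threshold. The first step pushes an opposed pair below zero by an amount proportional to the step size, and this margin must withstand the fitting of all the other examples.

\subsection{Distance to the Minimum-$\ell_2$-norm Solution}

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{asm:labels} and~\ref{asm:step} hold and let $d_*\ge Cn$. Suppose that the initialization is all-positive and lies in the span of the data. On $\cG$, every minimum-norm solution satisfies
\[
\bigg|\,\|\bar\Theta-\Theta^\star\|-\gamma\sqrt{\frac{m_+\|y_-\|^2+m_-\|y_+\|^2}{L}}\,\bigg|\le C\Big(\Big(\frac n{d_*}\Big)^{1/4}+\tau\Big)R.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. On the event of Theorem~\ref{thm:exact}, $\bar\Theta$ is the limit of GD. For classes of comparable size and small $\tau$, the theorem thus identifies the constant in the $\Theta(\sqrt{n/L})$ gap of \citet{lai}. If $m_+=m_-$, the proof also gives $\|\Theta^\star\|\sim\sqrt2R$. Hence $\|\bar\Theta-\Theta^\star\|/\|\Theta^\star\|\to\gamma m/2$ as $d_*/n\to\infty$ and $\tau\to0$. The relative gap is set by the step size and does not vanish as the dimension grows.

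\section{Implicit Bias of Single ReLU Models ($m=1$) in Linear Dimension}

Below the threshold, the activations do not freeze after one step. For a single neuron we can still locate the limit. Write $\bar w$ for the point~\eqref{eq:proj}.

\begin{theorem}\label{thm:linear}
Let $m=1$, $s_1=1$ and $\nu\le\gamma\le1$. Let Assumptions~\ref{asm:labels} and~\ref{asm:step} hold with an all-positive initialization, and let $d_*\ge Cn$.
\begin{enumerate}
\item[(a)] On $\cG$, for all labels, GD converges to a point $w^{(\infty)}$ with $X_-w^{(\infty)}\preceq0$ and $\|w^{(\infty)}-\bar w\|\le C\sqrt{n/d_*}\,R$.
\item[(b)] Under Assumption~\ref{asm:ind},
\[
\mathbb E\big[\one_\cG\|w^{(\infty)}-\bar w\|^2\big]\le C\,\frac{ny_{\max}^2}{L}\exp\Big(-\frac{c\,d_*}{\kappa^2n}\Big).
\]
\item[(c)] Under Assumption~\ref{asm:gauss}, if $d/n$ has a finite limit, then $\|w^{(\infty)}-\bar w\|\ge e^{-C'd/n}R$ with probability tending to one. Here $C'$ depends only on $\nu$ and $\rho_\pm$.
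\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:linear}. By part (a), Theorem~\ref{thm:gap} also holds for the true limit $w^{(\infty)}$ as soon as $d_*\ge Cn$, with no assumption of independence.

\section{Implicit Bias of Multiple ReLU Models from Gaussian Initialization}

An all-positive initialization has to be computed from the data. We now draw the weights at random. Many dormant pairs then start close to zero and may become active during training. Let $P$ be the orthogonal projection onto the span of the data. GD leaves the component orthogonal to this span unchanged.

\begin{theorem}\label{thm:gauss}
Let the pairs $(x_i,y_i)$ be independent and satisfy Assumption~\ref{asm:labels}. Let $m_+=m_-$ and $\gamma m=\gamma_0\in(0,1]$. Draw $w_k^{(0)}\sim N(0,(\tau_0\gamma y_{\min})^2I/L)$, independently of each other and of the data. Put $\ell=\log(nm)$ and suppose that
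\[
m\ge C\log n,\qquad 0<\tau_0\le c/\sqrt\ell,\qquad d_*\ge Cn^{3/2}\ell/\tau_0,
\]
where the constants depend only on $\gamma_0$ and $\kappa$. Let $\phi_0=\tau_0^{-1}\sqrt{n\ell/d_*}+1/n$.
\begin{enumerate}
\item[(a)] With probability at least $1-C/n$, GD converges geometrically to an interpolator $\Theta^{(\infty)}$ with
\[
\|\Theta^{(\infty)}-\bar\Theta\|\le C\sqrt{\phi_0}\,R.
\]
\item[(b)] Fix $\gamma_0$ and $\kappa$. If $m/\log n\to\infty$, $\tau_0\sqrt\ell\to0$ and $\phi_0\to0$, then, in probability,
\[
\frac{\|P\Theta^{(\infty)}\|^2}{\|\Theta^\star\|^2}\to2+\frac{\gamma_0^2}8,\qquad \frac{\|P\Theta^{(\infty)}-\Theta^\star\|^2}{\|\Theta^\star\|^2}\to1+\frac{\gamma_0^2}8.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. For instance, all the hypotheses hold for large $n$ when $\tau_0=1/\ell$, $d_*\ge Cn^{3/2}\ell^2$ and $\log n\ll m\le n^{O(1)}$. The factor $2$ appears because each label is shared among only half of the neurons of its sign.

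\section{Main Proof Ideas}

Let $\omega=(1-\nu/2)^{-1}$. For a sequence of scalars or vectors, put $[v]=\sum_{t\ge0}\omega^t\|v^{(t)}\|$. Along the frozen trajectory, define the \emph{interaction} and its total size at example $i$ by
\[
\bar u_k^{(t)}=E\bar a_k^{(t)},\qquad \xi_i=\max_k\,[\bar u_{ki}].
\]
Let $\hat r$ and $\hat a$ be the frozen residuals and updates obtained by replacing $G$ with $I$. Their $i$-th coordinates depend only on example $i$. Let $E_0$ be $E$ with its diagonal set to zero. Both lemmas below assume Assumptions~\ref{asm:labels} and~\ref{asm:step} and $\delta\le c$. The first removes the factor $\sqrt n$ from the operator-norm bound, for all times at once.

\begin{lemma}\label{lem:loo}
On $\cG$ we have $[\bar u_k]\le C\delta\|y\|$ for every $k$. Under Assumption~\ref{asm:ind}, there are variables $Z_i\ge0$ with $\Pr(\cG,\,Z_i>z)\le4me^{-cz^2}$ for all $z\ge0$ such that, on $\cG$,
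\[
\xi_i\le C\delta\big(|y_i|+y_{\max}Z_i\big),\qquad \max_k\,[\bar u_{ki}-(E_0\hat a_k)_i]\le C\delta\big(|y_i|+\delta y_{\max}Z_i\big).
\]
For an all-positive initialization, $m$ may be replaced by $2$ in the tail bound.
\end{lemma}

The second converts a small interaction into correct signs.

\begin{lemma}\label{lem:margin}
On $\cG$, for all $t\ge1$,
\begin{align*}
\bar\beta_{ki}^{(t)}&\ge\gamma\big(\tfrac34|y_i|-9\xi_i/\nu\big)&&\text{if $(k,i)$ is matched},\\
\bar\beta_{ki}^{(t)}&\le-\gamma\big(\tfrac58|y_i|-\xi_i\big)&&\text{if $(k,i)$ is opposed},\\
\bar\beta_{ki}^{(t)}&\le\epsilon_{ki}+\gamma\xi_i&&\text{if $(k,i)$ is dormant}.
\end{align*}
\end{lemma}

\paragraph{Proof Sketch of Theorems~\ref{thm:exact} and~\ref{thm:sharp}:} If every $\xi_i$ is small, the frozen pattern is self-consistent, so GD follows the frozen trajectory. Near the threshold, the second estimate of Lemma~\ref{lem:loo} reduces the interaction at all times to two Gaussian sums per example. Below the threshold, an exact distributional computation shows that $\bar\Theta$ is not stationary.

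\paragraph{Proof Sketch of Theorems~\ref{thm:linear} and~\ref{thm:gauss}:} For one neuron, we shift the frozen trajectory downward on the few negative examples with a large interaction. An active negative example then pulls GD toward the shifted trajectory, while an inactive positive example causes an error that is summable in time. For Gaussian initialization, we bound the fraction of deviating pairs in terms of itself, with a coefficient smaller than one. This shows that every example keeps a constant fraction of its matched neurons.

\section{Discussion}

For independent examples, the projection formula is exact from dimension $n\log n$ onward at every width, and this order cannot be lowered. Several questions remain open. Theorem~\ref{thm:sharp} concerns the formula, and we have not determined the threshold for reaching \emph{some} global minimizer. We have proved Theorem~\ref{thm:linear} only for one neuron. We do not know whether the exponent $3/2$ in Theorem~\ref{thm:gauss} can be lowered, and that theorem does not cover $\tau_0\to0$ at a fixed dimension.

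\appendix

\section{Proofs of Key Lemmas on the Frozen Trajectory}

\subsection{Concentration of the Gram Matrix and of Its Rows}\label{app:conc}

\begin{lemma}[{\citealp[Lemma 8]{hsu}}]\label{lem:gram}
For an absolute constant $c>0$ and all $z>0$,
\[
\Pr\big(\|XX^\top-LI\|\ge z\big)\le2\cdot9^n\exp\big(-c\min\{z^2/\|\lambda\|_2^2,\ z/\|\lambda\|_\infty\}\big).
\]
\end{lemma}

It follows that $\|E\|\le C(\sqrt{n/d_2}+n/d_\infty)\le2C\sqrt{n/d_*}$ with probability at least $1-2e^{-n}$. Now apply the lemma to $X\Sigma^{1/2}$, whose spectrum is $(\lambda_j^2)_j$. With the same probability,
\[
\|X\Sigma X^\top\|\le\|\lambda\|_2^2+C\big(\sqrt n\|\lambda\|_\infty\|\lambda\|_2+n\|\lambda\|_\infty^2\big)\le CL^2/d_*.
\]
Thus $\Pr(\cG)\ge1-4e^{-n}$ for a suitable $C_G$. Let $\cG_i\supseteq\cG$ be the event that the two bounds defining $\cG$ hold after row $i$ of $X$ is deleted. We write $v_{-i}$ for $v$ with coordinate $i$ deleted.

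\begin{lemma}\label{lem:row}
Suppose that the examples are independent, that the vectors $v^{(t)}_{-i}$ are functions of the examples other than $i$, and that $\sum_t\|v_{-i}^{(t)}\|\le M$ on $\cG_i$, for a deterministic $M$. Then, for all $z\ge0$,
\[
\Pr\Big(\cG,\ \sum_t|(E_0v^{(t)})_i|>z\delta M/\sqrt n\Big)\le2e^{-cz^2}.
\]
\end{lemma}

\begin{proof}
Condition on the other examples, and suppose that $\cG_i$ holds. The variable $(E_0v^{(t)})_i=L^{-1}x_i^\top\sum_{j\ne i}v^{(t)}_jx_j$ has subgaussian norm at most
\[
CL^{-1}\Big\|\Sigma^{1/2}\sum_{j\ne i}v_j^{(t)}x_j\Big\|\le C\delta\|v^{(t)}_{-i}\|/\sqrt n.
\]
The triangle inequality for this norm bounds the norm of the sum of absolute values by $C\delta M/\sqrt n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loo} (Leave-one-out Interaction Bound)}\label{app:loo}

\paragraph{Step 1: A linear recursion.} Assumption~\ref{asm:step} gives
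\begin{equation}\label{eq:r0}
|r_i^{(0)}-y_i|\le\sum_k\sigma(\epsilon_{ki})\le2\tau y_{\min}\le|y_i|/4.
\end{equation}
Define
\[
g_i=\one_{i\in S}\Big(y_i-\sum_ks_kA_{ki}\epsilon_{ki}-\gamma p_ir_i^{(0)}\Big),\qquad Q=\mathrm{diag}\big(\one_{i\in S}(1-\gamma p_i)\big).
\]
Then $|g_i|\le3|y_i|$ and $0\le Q_{ii}\le1-\nu$. For a matrix $H$ with $\|H\|\le\delta$, consider the recursion started from $r^{(0)}$ and $a^{(0)}$ and given by
\begin{equation}\label{eq:rec}
r^{(1)}=g-\gamma\sum_ks_kA_kHa_k^{(0)},\qquad r^{(t+1)}=Qr^{(t)}-\gamma\sum_ks_kA_kHa_k^{(t)},\qquad a_k^{(t)}=s_kA_kr^{(t)}\quad(t\ge1).
\end{equation}
The choice $H=E$ gives $(\bar r,\bar a)$, and $H=0$ gives $(\hat r,\hat a)$. Since $\gamma m\le2$, the term containing $H$ has norm at most $2\delta\|r^{(t)}\|$. For $\delta\le\nu/16$ the residual therefore contracts by a factor $1-7\nu/8$ at every step $t\ge1$, and $[r]\le C\|y\|$. In particular, $[\bar u_k]\le C\delta\|y\|$.

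It also follows that $\bar\Theta^{(t)}$ converges geometrically to a point of the affine space in~\eqref{eq:proj}. Its increments after time $1$ are combinations of the constraint normals $(s_kA_{ki}x_i)_k$, so the limit is $\bar\Theta$.

We have $\omega(1-\nu)\le1-\nu/2$ and $\omega\le2$. Summing over time gives the following implication, whenever $[v]<\infty$:
\begin{equation}\label{eq:fact}
v^{(0)}=0\ \text{ and }\ \|v^{(t+1)}\|\le(1-\nu)\|v^{(t)}\|+f^{(t)}\ \text{ for all }t\quad\Longrightarrow\quad[v]\le\frac4\nu[f].
\end{equation}
Apply this to $r-\hat r$ for any admissible $H$, and to one coordinate of $\bar r-\hat r$. Together with the geometric decay of $\hat r_i$, we obtain
\begin{equation}\label{eq:basic}
[r-\hat r]\le C\delta\|y\|,\qquad[\bar r_i-\hat r_i]\le8\xi_i/\nu,\qquad[\hat r_i]\le C|y_i|,\qquad[\bar r_i]\le C(|y_i|+\xi_i).
\end{equation}

\paragraph{Step 2: Removing one example.} Fix $i$. Let $(\check r,\check a)$ solve~\eqref{eq:rec} when $H$ is $E$ with row and column $i$ set to zero. Its coordinates $j\ne i$ are functions of the other examples. For such $j$,
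\[
(E\bar a_k-H\check a_k)_j=\big(H(\bar a_k-\check a_k)\big)_j+E_{ji}\bar a_{ki}.
\]
Hence $v=(\bar r-\check r)_{-i}$ satisfies~\eqref{eq:fact} with $f^{(t)}=2\delta(\|v^{(t)}\|+|\bar r_i^{(t)}|)$. Since $8\delta/\nu\le1/2$, we get $[v]\le C\delta[\bar r_i]$.

\paragraph{Step 3: Using independence.} Set
\[
Z_i=\max_k\max\bigg\{\frac{[(E_0\hat a_k)_i]}{\delta y_{\max}},\ \frac{[(E_0(\check a_k-\hat a_k))_i]}{\delta^2y_{\max}}\bigg\}.
\]
On $\cG_i$ we have $\|H\|\le\delta$, so~\eqref{eq:basic} gives $[\hat a_k]\le C\sqrt ny_{\max}$ and $[\check a_k-\hat a_k]\le C\delta\sqrt ny_{\max}$. Apply Lemma~\ref{lem:row} to these two sequences multiplied by $\omega^t$. A union bound over $k$ gives the tail of $Z_i$. For an all-positive initialization, the sequences depend on $k$ only through $s_k$, so two values of $k$ suffice.

Finally,
\[
\bar u_{ki}-(E_0\hat a_k)_i=E_{ii}\bar a_{ki}+\big(E_0(\bar a_k-\check a_k)\big)_i+\big(E_0(\check a_k-\hat a_k)\big)_i.
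\]
By Step 2 and~\eqref{eq:basic},
\[
[\bar u_{ki}-(E_0\hat a_k)_i]\le\delta[\bar r_i]+\delta[v]+\delta^2y_{\max}Z_i\le C\delta(|y_i|+\xi_i)+\delta^2y_{\max}Z_i.
\]
Adding $\delta y_{\max}Z_i$ to the right side gives an upper bound on $\xi_i$. For small $\delta$ the term $C\delta\xi_i$ can be absorbed, which proves the first estimate. Substituting that estimate into the last display proves the second. \qed

\subsection{Proof of Lemma~\ref{lem:margin} (Signs Along the Frozen Trajectory)}

By~\eqref{eq:gd}, $\bar\beta_{ki}^{(t)}$ differs from $\epsilon_{ki}+\gamma\sum_{t'<t}\bar a_{ki}^{(t')}$ by at most $\gamma\xi_i$. For a dormant pair the sum is zero. For an opposed pair it equals $-|r_i^{(0)}|\le-\frac34|y_i|$, while $\epsilon_{ki}\le\gamma|y_i|/8$. This proves two of the three claims.

For a matched pair, $\hat r_i^{(t)}=(1-\gamma p_i)^{t-1}g_i$ for $t\ge1$. The partial sums of $\hat a_{ki}$ therefore move monotonically from $|r_i^{(0)}|$ to
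\begin{equation}\label{eq:sum}
\sum_{t\ge0}\hat a_{ki}^{(t)}=\frac{|y_i|-\sum_lA_{li}\epsilon_{li}}{\gamma p_i}.
\end{equation}
Both endpoints are at least $\frac34|y_i|$, by~\eqref{eq:r0} and $\gamma p_i\le1$. By~\eqref{eq:basic}, the partial sums of $\bar a_{ki}$ differ from those of $\hat a_{ki}$ by at most $8\xi_i/\nu$. \qed

\section{Proofs for ReLU Models of Any Width}

\subsection{Proof of Theorem~\ref{thm:exact} (Exact Implicit Bias)}\label{app:exact}

By Lemma~\ref{lem:loo} and a union bound, with the stated probability $\cG$ holds and $Z_i\le C\sqrt\ell$ for all $i$. Then $\xi_i\le C\delta\sqrt\ell\,y_{\max}$ for all $i$. If $\ell=n$, the same bound follows on $\cG$ from $[\bar u_k]\le C\delta\|y\|$, without independence. The assumption on $d_*$ now gives $\xi_i\le\nu y_{\min}/40$.

By Lemma~\ref{lem:margin}, at every time $t\ge1$ the matched pairs have $\bar\beta_{ki}^{(t)}\ge\gamma|y_i|/2$, and all other pairs have $\bar\beta_{ki}^{(t)}<0$. At such a point the GD update equals the frozen update. By induction, $\Theta^{(t)}=\bar\Theta^{(t)}$ for all $t$. Step 1 of Appendix~\ref{app:loo} then gives the convergence.

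The limit fits the examples in $S$ and outputs zero on the others. For an all-positive initialization, an example outside $S$ has no neuron of its sign, so zero is its best possible output. The limit is then a global minimizer. \qed

\subsection{Proof of Theorem~\ref{thm:sharp} (Sharp Threshold)}\label{app:sharp}

\paragraph{Above the threshold.} Assumption~\ref{asm:step} holds for large $n$ with $\nu=\min_s\gamma_s$. As in the previous proof, it suffices to check the signs of $\bar\beta_{ki}^{(t)}$ for $t\ge1$. By symmetry, take $s_k=1$. Put
\[
q=1-\gamma_+,\qquad N_i^\pm=\sum_{j\ne i:\,y_j=\pm1}E_{ij}y_j.
\]
Consider the deterministic sequence that equals $y$ at time $0$ and $q^t\sigma(y)$ at times $t\ge1$. By~\eqref{eq:r0}, its distance to $\hat a_k$, summed over time, is at most $C\tau\sqrt n$. Also, $\delta\sqrt{\log n}=O(1)$. Apply Lemma~\ref{lem:row} to this difference, and use the second estimate of Lemma~\ref{lem:loo}, with $z=C\sqrt{\log n}$ in both. With probability tending to one, uniformly in $i$ and $k$,
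\begin{equation}\label{eq:two}
|\bar u_{ki}^{(0)}-N_i^+-N_i^-|+\sum_{t\ge1}|\bar u_{ki}^{(t)}-q^tN_i^+|=O(\delta+\tau)=o(1).
\end{equation}

Given $x_i$, the variables $N_i^+$ and $N_i^-$ are independent centered Gaussians with variances at most $G_{ii}n_\pm/d$. When $G_{ii}\le1+\delta$, each of
\[
N_i^+,\qquad N_i^++N_i^-,\qquad N_i^+/\gamma_++N_i^-
\]
thus has variance at most $(1+o(1))Vn/d$. Since $\liminf d/(n\log n)>2V$, a union bound gives a fixed $c'>0$ such that, with probability tending to one, all $3n$ variables have absolute value at most $1-c'$.

If $y_i=-1$, then~\eqref{eq:two} gives
\[
\bar\beta_{ki}^{(t)}/\gamma=-1+N_i^-+(1+q+\dots+q^{t-1})N_i^++o(1)\le-c'+o(1),
\]
because the geometric sum lies between $1$ and $1/\gamma_+$.

If $y_i=1$, write $\bar\beta_{ki}^{(t)}=\epsilon_{ki}+\gamma z_t$, where $z_t$ is the same for all positive neurons. Then $z_1=1+N_i^++N_i^-+o(1)>0$. For $t\ge1$ we have $\bar r_i^{(t)}=1-\gamma_+z_t+o(1)$, so
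\[
z_{t+1}=qz_t+1+q^tN_i^++o(1)\ge qz_t+c'-o(1).
\]
All error terms are uniform in $t$ and $i$. Hence every $z_t$ is positive, and all signs are correct.

\paragraph{Below the threshold.} By symmetry, suppose that the maximum defining $V$ is attained at $s=+1$, and fix a positive neuron $k$. Almost surely $X$ has full row rank. Let $X_+^\dagger$ be the pseudoinverse of $X_+$, and put
\[
\Pi=I-X_+^\dagger X_+,\qquad v=\frac1{m_+}\Big(y_+-\sum_{l:\,s_l=1}\epsilon_{l,+}\Big)\succ0.
\]
The projection~\eqref{eq:proj} adds the same vector $X_+^\dagger(v-\eta X_+X^\top r^{(0)})$ to every positive neuron of $\Theta^{(1)}$. Therefore
\begin{equation}\label{eq:closed}
X_+\bar w_k=\epsilon_{k,+}+v,\qquad X_-\bar w_k=\epsilon_{k,-}+X_-X_+^\dagger v+\eta X_-\Pi X_-^\top r_-^{(0)}.
\end{equation}

Given $X_+$, the vector $X_-X_+^\dagger v$ has law $N(0,\|X_+^\dagger v\|^2I)$ and is independent of $X_-\Pi$. Let $e=r_-^{(0)}/\|r_-^{(0)}\|$, which is deterministic, and let $\chi=\|\Pi X_-^\top e\|$. Then $\chi^2$ is chi-squared with $d-n_+$ degrees of freedom. Splitting $X_-\Pi$ along $e$ and its orthogonal complement gives the representation
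\[
X_-\Pi X_-^\top e=\chi^2e+\chi(I-ee^\top)\zeta',
\]
where $\zeta'$ is a standard Gaussian vector independent of $X_+$, $\chi$ and $X_-X_+^\dagger v$. Since $\eta=\gamma/d$,
\[
\frac{X_-\bar w_k}{\gamma}\succeq\frac{\chi^2-\chi e^\top\zeta'}{d}\,r_-^{(0)}+\varsigma\zeta,\qquad \varsigma^2=\frac{\|X_+^\dagger v\|^2}{\gamma^2}+\frac{\chi^2\|r_-^{(0)}\|^2}{d^2},
\]
where $\zeta\sim N(0,I_{n_-})$.

By the standard inverse Wishart identity, $\|v\|^2/\|X_+^\dagger v\|^2$ is chi-squared with $d-n_++1$ degrees of freedom. Put $\varphi=1-n_+/d\le1$, and note that $d-n_+\ge n_-\to\infty$. The coefficient of $r_-^{(0)}$ above is then $(1+o_P(1))\varphi$, and
\[
\varsigma^2=(1+o_P(1))\Big(\frac{n_+}{\gamma_+^2\varphi d}+\frac{\varphi n_-}{d}\Big).
\]
It follows that, simultaneously for all negative examples $j$,
\begin{equation}\label{eq:lower}
x_j^\top\bar w_k\ge\gamma\varsigma\Big(\zeta_j-(1+o_P(1))\sqrt{d/(Vn)}\Big),\qquad \varsigma^2\ge(1-o_P(1))\frac{n_+}d.
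\end{equation}
This derivation holds for every $d\ge n$.

We have $\max_j\zeta_j=(1+o_P(1))\sqrt{2\log n}$. Below the threshold, with probability tending to one, some negative example therefore has $x_j^\top\bar w_k>0$. If there are negative neurons, the first identity in~\eqref{eq:closed}, with the signs exchanged, shows that they are all active on $x_j$ and contribute exactly $y_j$. With or without them, $h_{\bar\Theta}(x_j)>y_j$.

Consequently $|a_{kj}|$ is bounded away from zero on a neighborhood of $\bar\Theta$. Since $X$ has full row rank, so is the length $\eta\|X^\top a_k\|$ of the GD step. The iterates cannot converge to $\bar\Theta$. \qed

\subsection{Proof of Theorem~\ref{thm:gap} (Distance to $\Theta^\star$)}\label{app:gap}

Let $\alpha_{ki}$ equal $|y_i|/p_i$ on matched pairs, $-\gamma|y_i|$ on opposed pairs and $0$ on dormant pairs. Let $b_{ki}=\sigma(s_ky_i)/m_{s_k}$.

\begin{lemma}\label{lem:expand}
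Under Assumptions~\ref{asm:labels} and~\ref{asm:step}, on $\cG$ and for $\delta\le c$,
\[
\|\bar\Theta-\Theta^{(0)}-X^\top\alpha/L\|\le C(\delta+\tau)R,\qquad\|\Theta^\star-X^\top b/L\|\le C\sqrt{\delta/L}\,\|b\|.
\]
\end{lemma}

\begin{proof}
We have $\bar w_k-w_k^{(0)}=L^{-1}X^\top\gamma\sum_t\bar a_k^{(t)}$. By~\eqref{eq:basic}, $\|\sum_t(\bar a_k^{(t)}-\hat a_k^{(t)})\|\le C\delta\|y\|$. By~\eqref{eq:r0} and~\eqref{eq:sum}, $|\gamma\sum_t\hat a_{ki}^{(t)}-\alpha_{ki}|\le2\tau\gamma y_{\min}$. The first bound follows from $\|X\|\le\sqrt{2L}$ and $\gamma\le2/m$.

Since $X$ has full row rank, the preactivations can be prescribed freely. Every global minimizer thus fits each example whose sign is carried by a neuron, and $X^\dagger b$ is one such minimizer. Let $\beta^\star=X\Theta^\star$. For each of these examples, $\sum_{k:\,s_ky_i>0}\sigma(\beta_{ki}^\star)\ge|y_i|$. Hence $\langle\sigma(\beta^\star),b\rangle\ge\|b\|^2$. By minimality,
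\[
\|\beta^\star\|^2\le(1+\delta)L\|X^\dagger b\|^2\le\frac{1+\delta}{1-\delta}\|b\|^2.
\]
Combining these facts gives
\[
\|\beta^\star-b\|^2\le2\|\sigma(\beta^\star)-b\|^2+2\|\sigma(-\beta^\star)\|^2\le2\big(\|\beta^\star\|^2-\|b\|^2\big)\le8\delta\|b\|^2.
\]
A minimum-norm solution lies in the span of the data, so $\Theta^\star=X^\top G^{-1}\beta^\star/L$. The second bound follows from $\|G^{-1}-I\|\le2\delta$.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:gap}, $\|\Theta^{(0)}\|\le C\tau R$ and $\|b\|^2=\sum_{i\in S}y_i^2/p_i\le CLR^2$. Moreover, $\alpha_{ki}-b_{ki}=-\gamma\sigma(-s_ky_i)$, so
\[
\|\alpha-b\|^2=\gamma^2\big(m_+\|y_-\|^2+m_-\|y_+\|^2\big)\le4LR^2.
\]
The map $X^\top/\sqrt L$ changes norms by a factor between $1-\delta$ and $1+\delta$. The theorem now follows from Lemma~\ref{lem:expand}. \qed

\section{Proof of Theorem~\ref{thm:linear} (Single ReLU Model in Linear Dimension)}\label{app:linear}

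We drop the index $k$ and work on $\cG$, with $\delta\le\min\{c,1/5\}$. Let $\|v\|_*^2=v^\top G^{-1}v$. For all vectors $v$ and $f$,
\begin{equation}\label{eq:energy}
\|v+\gamma Gf\|_*^2\le\|v\|_*^2+\gamma\sum_if_i\big(2v_i+\tfrac65\gamma f_i\big).
\end{equation}

\paragraph{Step 1: Convergence.} Take $v=\beta^{(t)}-y$ and $f=a^{(t)}$ in~\eqref{eq:energy}. Each step decreases $\|\beta^{(t)}-y\|_*^2$ by at least $\frac45\gamma\|a^{(t)}\|^2$, so $a^{(t)}\to0$. For all large $t$, every active example therefore satisfies $|\beta_i^{(t)}-y_i|<y_{\min}/2$. Such an example has a positive label and $\beta_i^{(t)}>y_{\min}/2$.

The increments tend to zero, so eventually no coordinate can cross the interval $(0,y_{\min}/2]$. The pattern $D$ is then constant, and $a^{(t+1)}=(I-\gamma DGD)a^{(t)}$ decays geometrically. Hence GD converges, and $X_-w^{(\infty)}\preceq0$.

\paragraph{Step 2: Stability.} Let $B=\{i:\xi_i>\nu|y_i|/40\}$. Put $z_i=\gamma\xi_i$ for the negative examples in $B$, and $z_i=0$ for all other examples. For $t\ge1$, Lemma~\ref{lem:margin} gives
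\[
\bar\beta_i^{(t)}-z_i\le-\tfrac35\gamma|y_i|\quad\text{if }y_i<0,\qquad\qquad\bar\beta_i^{(t)}\ge\tfrac12\gamma y_i\quad\text{if }y_i>0\text{ and }i\notin B.
\]
Let $\Delta^{(t)}=\beta^{(t)}-\bar\beta^{(t)}+z$. Then $\Delta^{(1)}=z$ and $\Delta^{(t+1)}=\Delta^{(t)}+\gamma G(a^{(t)}-\bar a^{(t)})$. Fix $t\ge1$ and write $a^{(t)}-\bar a^{(t)}=f+f'$, where $f'$ is the part supported on the positive examples that are inactive at time $t$. The remaining examples are of three kinds.
\begin{itemize}
\item An inactive negative example has $f_i=0$.
\item An active positive example has $f_i=-\Delta_i^{(t)}$.
\item An active negative example has $f_i=-(|y_i|+\beta_i^{(t)})<0$ and $2\Delta_i^{(t)}\ge2\beta_i^{(t)}+\frac65\gamma|y_i|\ge\frac65\gamma|f_i|$.
\end{itemize}
In each case the summand in~\eqref{eq:energy}, with $v=\Delta^{(t)}$, is nonpositive. So $\|\Delta^{(t)}+\gamma Gf\|_*\le\|\Delta^{(t)}\|_*$.

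For an inactive positive example, \eqref{eq:basic} gives $|f_i'|=|\bar r_i^{(t)}|\le C\omega^{-t}(y_i+\xi_i)$. If $i\in B$, this is at most $C\omega^{-t}\xi_i$. If $i\notin B$, then $|\Delta_i^{(t)}|\ge\gamma y_i/2$, and it is at most $C\omega^{-t}|\Delta_i^{(t)}|$. Writing $\xi_B=(\xi_i)_{i\in B}$, we conclude that
\[
\|\Delta^{(t+1)}\|_*\le(1+C\omega^{-t})\|\Delta^{(t)}\|_*+C\omega^{-t}\|\xi_B\|.
\]
Since $\sum_t\omega^{-t}\le2/\nu$ and $\|z\|\le\|\xi_B\|$, iteration gives $\sup_t\|\beta^{(t)}-\bar\beta^{(t)}\|\le C\|\xi_B\|$. The difference $w^{(t)}-\bar w^{(t)}$ lies in the span of the data, so
\begin{equation}\label{eq:stab}
\|w^{(\infty)}-\bar w\|\le C\|\xi_B\|/\sqrt L.
\end{equation}

\paragraph{Step 3: The three bounds.} By the triangle inequality and Lemma~\ref{lem:loo}, $\|\xi\|\le[\bar u]\le C\delta\|y\|$. Together with~\eqref{eq:stab}, this proves (a).

For (b), take $\delta$ so small that the term $C\delta|y_i|$ in Lemma~\ref{lem:loo} is at most $\nu|y_i|/80$. Then $i\in B$ implies both $\xi_i\le C\delta y_{\max}Z_i$ and $Z_i\ge c/(\kappa\delta)$. Integrating the tail of $Z_i$ gives
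\[
\mathbb E[\one_\cG\one_{i\in B}\,\xi_i^2]\le Cy_{\max}^2e^{-c/(\kappa\delta)^2}.
\]
Summing over $i$ and using~\eqref{eq:stab} proves (b).

For (c), note that with probability tending to one, at least $e^{-Cd/n}n_-$ coordinates in~\eqref{eq:lower} satisfy $\zeta_j\ge2\sqrt{d/n}+1$. Since $V\ge1$, these examples have $x_j^\top\bar w\ge\gamma\varsigma$, whereas $x_j^\top w^{(\infty)}\le0$. As $\|X\|^2\le2d$,
\[
\|w^{(\infty)}-\bar w\|^2\ge\frac{\gamma^2\varsigma^2e^{-Cd/n}n_-}{2d}.
\]
The lower bound on $\varsigma$ in~\eqref{eq:lower} and the identity $R^2=n/d$ complete the proof. \qed

\section{Proof of Theorem~\ref{thm:gauss} (Gaussian Initialization)}\label{app:gauss}

By homogeneity, take $y_{\min}=1$. In this section constants depend on $\gamma_0$ and $\kappa$. Put $\nu=\gamma_0/10$ and $\mu=C_1\delta\sqrt\ell$, where $C_1$ is a large constant fixed in Step 4. The constant in the assumption on $d_*$ is chosen last. In particular, we may assume that $\mu\le\nu/8$ and that $\delta$ is small.

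\paragraph{Step 1: The good event.} Condition on data in $\cG$. The vectors $\epsilon_k/(\tau_0\gamma)$ are independent with law $N(0,G)$. The number $p_i$ of matched neurons and the number $p_i'$ of opposed neurons of example $i$ both have law $\mathrm{Bin}(m/2,1/2)$. Gaussian tails and Hoeffding's inequality give, with probability at least $1-C/n$,
\[
|\epsilon_{ki}|\le\tau\gamma\quad\text{with }\tau=C\tau_0\sqrt\ell\le\tfrac18,\qquad|p_i-m/4|,\ |p_i'-m/4|\le\sqrt{m\log n}\le m/20
\]
for all $k$ and $i$. Then Assumption~\ref{asm:step} holds and $S$ contains every example.

Write $N(0,G)$ as the sum of independent $N(0,G-I/2)$ and $N(0,I/2)$ vectors. Given the first summands, the $nm$ events $\{|\epsilon_{ki}|\le2\gamma\mu\}$ are independent, and each has probability at most $C\mu/\tau_0$. By the Chernoff bound, with probability at least $1-2^{-m}$, the fraction $\phi_1$ of them that occur satisfies
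\[
\phi_1\le C\mu/\tau_0+1/n\le CC_1\phi_0.
\]

Next, condition on $\Theta^{(0)}$ instead of on the data. The examples are still independent. Apply Lemma~\ref{lem:row} with $z=C\sqrt\ell$ to each coordinate vector and to each sequence $\hat a_k$. In the latter, set to zero the coordinates of any example that violates Assumption~\ref{asm:step}. This modification depends only on that example, and it has no effect on the event above. The diagonal of $E$ contributes at most $C\delta$. Outside a further event of probability $C/n$, we obtain
\begin{equation}\label{eq:event}
\max_{i\ne j}|E_{ij}|\le C\delta\sqrt{\ell/n},\qquad\max_{k,i}\sum_t|(E\hat a_k^{(t)})_i|\le\mu.
\end{equation}

The rest of the proof of (a) is deterministic. Let $u_k^{(t)}=Ea_k^{(t)}$ be the interaction along the true trajectory, and put $U_{ki}=\sum_{t<T}|u_{ki}^{(t)}|$. We prove by induction on $T\ge1$ that
\begin{equation}\label{eq:IH}
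\frac1m\sum_kU_{ki}\le\frac\nu4\quad\text{for all }i.
\end{equation}
For $T=1$ this follows from~\eqref{eq:event}, because $a^{(0)}=\hat a^{(0)}$. Assume that it holds for $T$.

\paragraph{Step 2: Every example keeps many active neurons.} Write $\sigma(\beta_{ki}^{(t+1)})-\sigma(\beta_{ki}^{(t)})=\theta_{ki}^{(t)}(\beta_{ki}^{(t+1)}-\beta_{ki}^{(t)})$, where $\theta_{ki}^{(t)}\in[0,1]$ equals $1$ if the pair is active at both times. Then
\begin{equation}\label{eq:res}
r_i^{(t+1)}=(1-\pi_i^{(t)})r_i^{(t)}-\gamma\sum_ks_k\theta_{ki}^{(t)}u_{ki}^{(t)},\qquad\pi_i^{(t)}=\gamma\sum_k\theta_{ki}^{(t)}\one_{\beta_{ki}^{(t)}>0}\in[0,1].
\end{equation}
Fix $i$, and by symmetry let $y_i>0$. By~\eqref{eq:IH} and Markov's inequality, at least $m/5-\nu m\ge m/10$ matched pairs $(k,i)$ have $U_{ki}\le1/4$. We claim that all such pairs are active up to time $T$.

Suppose that they are active at all times before $t$, where $1\le t\le T$. Then $\pi_i^{(t')}\ge\nu$ for $t'\le t-2$. For these times, \eqref{eq:res} and $\gamma\le1/m$ give
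\[
\sigma(-r_i^{(t'+1)})\le(1-\nu)\sigma(-r_i^{(t')})+\frac1m\sum_k|u_{ki}^{(t')}|.
\]
Since $r_i^{(0)}\ge3/4$, summing and using~\eqref{eq:IH} yields $\sum_{t'<t}\sigma(-r_i^{(t')})\le1/4$. Hence
\[
\beta_{ki}^{(t)}=\epsilon_{ki}+\gamma\sum_{t'<t}\big(r_i^{(t')}+u_{ki}^{(t')}\big)\ge\gamma\big(\tfrac34-\tfrac14-\tfrac14\big)>0,
\]
which proves the claim. It follows that $\pi_i^{(t)}\ge\nu$ for all $i$ and $t<T$. By~\eqref{eq:res} and $\|u_k^{(t)}\|\le\delta\|r^{(t)}\|$,
\begin{equation}\label{eq:decay}
\|r^{(t)}\|\le(1-\nu/2)^t\|r^{(0)}\|\quad\text{for }t\le T.
\end{equation}

\paragraph{Step 3: Comparison with the orthogonal dynamics.} Let $W_{ki}=\sum_{t<T}|(E(a_k^{(t)}-\hat a_k^{(t)}))_i|$. Set $F_{ki}=1$ if $|\epsilon_{ki}|\le2\gamma\mu$ or $W_{ki}>\mu$, and $F_{ki}=0$ otherwise. Let $\phi$ be the average of $F$ over all pairs.

If $F_{ki}=0$, then $U_{ki}\le2\mu\le1/4$ by~\eqref{eq:event}. Such a pair follows the frozen pattern at times $1,\dots,T$. For a matched pair, this is Step 2. An opposed pair stays at or below $\gamma(\frac18-\frac34+\frac14)<0$, by induction on time. A dormant pair likewise stays at or below $\epsilon_{ki}+2\gamma\mu<0$.

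Let $v^{(t)}=r^{(t)}-\hat r^{(t)}$, so that $v^{(0)}=0$. For $t<T$,
\begin{equation}\label{eq:v}
|v_i^{(t+1)}|\le(1-\nu)|v_i^{(t)}|+\frac1m\sum_k\big(F_{ki}|\hat r_i^{(t)}|+|u_{ki}^{(t)}|\big).
\end{equation}
For $t\ge1$, this follows from~\eqref{eq:res} and $|\pi_i^{(t)}-\gamma p_i|\le\frac1m\sum_kF_{ki}$. For $t=0$, it holds because $\hat r^{(1)}=g$ is the residual of the ReLU model at the preactivations $\epsilon_k+\gamma a_k^{(0)}$, and $\sigma$ is $1$-Lipschitz. For $t\le T$ we also have
\[
|a_{ki}^{(t)}-\hat a_{ki}^{(t)}|\le|v_i^{(t)}|+F_{ki}|\hat r_i^{(t)}|,\qquad|\hat r_i^{(t)}|\le C(1-\nu)^t.
\]
For an array $f$, let $\|f\|_{(p)}=(\frac1{nm}\sum_{k,i}|f_{ki}|^p)^{1/p}$. By~\eqref{eq:decay}, $\sum_{t\le T}\|u^{(t)}\|_{(1)}\le\sum_{t\le T}\|u^{(t)}\|_{(2)}\le C\delta$. Taking these norms in~\eqref{eq:v} and summing over time gives
\begin{equation}\label{eq:lp}
\sum_{t\le T}\|a^{(t)}-\hat a^{(t)}\|_{(p)}\le C_2(\phi^{1/p}+\delta),\qquad p=1,2,
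\end{equation}
where $C_2$ depends on neither $C_1$ nor $T$. Summing~\eqref{eq:v} for a single $i$ and using~\eqref{eq:IH} also gives $\sum_{t\le T}|a_{ki}^{(t)}-\hat a_{ki}^{(t)}|\le C$ for every pair.

\paragraph{Step 4: Closing the induction.} By~\eqref{eq:lp}, $\|W\|_{(2)}\le C_2\delta(\sqrt\phi+\delta)$. Fix $C_1\ge2C_2$ large enough for~\eqref{eq:event}. Chebyshev's inequality gives
\[
\phi\le\phi_1+\|W\|_{(2)}^2/\mu^2\le\phi_1+\tfrac12(\phi+\delta^2).
\]
Hence $\phi+\delta\le C\phi_0$. Now separate the diagonal of $E$ from its other entries, and use~\eqref{eq:event} and the case $p=1$ of~\eqref{eq:lp}:
\begin{align*}
\frac1m\sum_k\sum_{t\le T}|u_{ki}^{(t)}|&\le\mu+C\delta+C\delta\sqrt{\ell/n}\cdot n\phi_0\\
&\le\mu+C\delta+C\Big(\frac{n^{3/2}\ell}{\tau_0d_*}+\sqrt{\frac{\ell}{d_*}}\Big)\le\frac\nu4.
\end{align*}
The last inequality uses the assumption on $d_*$. This is~\eqref{eq:IH} for $T+1$.

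\paragraph{Step 5: The limit.} Inequality~\eqref{eq:decay} now holds for all $t$, so GD converges geometrically to an interpolator. By~\eqref{eq:lp} and~\eqref{eq:basic}, $\sum_t\|a^{(t)}-\bar a^{(t)}\|_{(2)}\le C\sqrt{\phi_0}$. Therefore
\[
\|\Theta^{(\infty)}-\bar\Theta\|\le\eta\|X\|\sqrt{nm}\cdot C\sqrt{\phi_0}\le C\sqrt{\phi_0}\,R,
\]
which proves (a).

For (b), note that $\|P\Theta^{(0)}\|\le C\tau R=o(R)$ and $\delta\to0$. Part (a) and Lemma~\ref{lem:expand} give
\[
\|P\Theta^{(\infty)}-X^\top\alpha/L\|=o(R),\qquad\|\Theta^\star-X^\top b/L\|=o(R).
\]
Since $p_i$ and $p_i'$ equal $(1+o(1))m/4$ uniformly in $i$,
\[
\|b\|^2=\langle\alpha,b\rangle=\frac{2\|y\|^2}m,\qquad\|\alpha\|^2=\sum_iy_i^2\Big(\frac1{p_i}+\gamma^2p_i'\Big)=\Big(4+\frac{\gamma_0^2}4+o(1)\Big)\frac{\|y\|^2}m.
\]
In particular, $\|\alpha-b\|^2=\|\alpha\|^2-\|b\|^2$. The map $X^\top/\sqrt L$ preserves norms up to a factor $1+o(1)$, and both limits follow. \qed

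\end{document}
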